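\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\stat}{\mathcal{S}}
\newcommand{\nf}[1]{\langle #1\rangle}

\title{Variance and Higher Moments of Weighted Model Counting:\\
A Dichotomy for Unions of Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the parameters of a probabilistic model are uncertain, the result of weighted model counting (WMC) is a random variable.
Its variance can be computed from a structured d-DNNF, but this does not tell us which models have a tractable variance, or whether structured compilation is needed.
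We settle both questions for unions of conjunctive queries (UCQs), the standard query class of probabilistic databases.
First, we prove that every polynomial in the joint moments of the WMCs of fixed UCQs is either computable in polynomial time or \#P-hard, by a decidable criterion.
This classifies the variance, the covariance, and every higher moment and cumulant.
The case of the mean is the Dalvi--Suciu dichotomy, which our proof does not use.
Second, we prove that a UCQ either compiles into structured d-DNNFs in polynomial time, and then all its moments are tractable, or all but finitely many of its moments are \#P-hard.
Finally, we show that no finite number of moments forces compilability.
For every $k$, some UCQ has exactly its first $k$ moments tractable, and the variance can be tractable when neither structured d-DNNFs nor decision-DNNFs have polynomial size.
\end{abstract}

\section{Introduction}
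\emph{Weighted model counting} (WMC) is a common route to exact probabilistic inference.
An event is encoded as a Boolean function, and \emph{knowledge compilation} turns this function into a circuit from which its probability can be read off~\citep{darwiche02}.
In practice the weights are estimated from data, so a Bayesian treatment gives each of them a distribution.
The inferred probability $W$ is then a random variable.
Ordinary inference returns its mean, while its variance and higher moments say how far that mean can be trusted.

\citet{nakamura26} asked how much harder the variance is than ordinary inference.
They gave a polynomial-time algorithm for structured d-DNNFs (st-d-DNNFs), proved hardness for FBDDs and d-DNNFs, and proposed higher moments as a further problem.
These results classify circuit languages.
They leave open what happens for a given model that has no small structured circuit.
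Its variance could be hard, or it could be computable by another method.

We answer this question for a class in which ordinary inference is completely understood.
A model is a fixed \emph{union of conjunctive queries} (UCQ), and the input is a database of independent probabilistic facts.
Equivalently, it is a Boolean query to a probabilistic logic program without recursion, negation, or function symbols.
\citet{dalvi12} proved that the probability of each UCQ is either computable in polynomial time or \#P-hard.
The boundary for the variance turns out to be different.
For example, with all variables existentially quantified in each disjunct,
\begin{equation}
Q_V=\bigl(R(x)\wedge S(x,y)\bigr)\vee\bigl(S(x,y)\wedge T(y)\bigr)\vee\bigl(R(x)\wedge T(y)\bigr)
\label{eq:qv}
\end{equation}
has a tractable mean, and we will see that its variance is \#P-hard under beta priors.

We prove three results.
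The first is a decidable dichotomy for every polynomial in the joint moments of finitely many UCQs (Theorem~\ref{thm:dichotomy}).
Each such statistic is either computable with linearly many arithmetic operations or \#P-hard.
The second shows that structured compilation is exactly what is needed to compute all moments (Theorem~\ref{thm:compile}).
If a UCQ cannot be compiled into st-d-DNNFs in polynomial time, then all its sufficiently high moments are \#P-hard.
Thus the failure of one circuit language implies hardness for every algorithm.
The third shows that an infinite strict hierarchy lies between ordinary inference and structured compilation (Theorem~\ref{thm:hierarchy}).
In particular, our algorithm computes the variance for queries on which every structured or decision-DNNF compiler needs superpolynomial time.

The main work is the hardness proof.
We first isolate one term of the statistic, using unique factorization of polynomials.
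If our algorithm fails on this term, we find an arbitrarily long chain of minimal query matches whose ends are far apart.
Placing the chain on every edge of a bipartite graph gives a spin system with positive edge weights and signed vertex weights.
Because the chain is connected, the system has rank at least two, and this makes it \#P-hard.

\section{Related Work}
The variance of an inferred probability has been studied for Bayesian networks~\citep{neapolitan90,vanallen08}.
Beta priors on facts are used in probabilistic databases~\citep{meneghetti17} and in probabilistic logic programming, where the distribution of the answer is approximated by moment matching or sampling~\citep{cerutti19,verreet22}.
\citet{grohe23} compute moments of the number of answers to a query, which is a different random variable.
To our knowledge, the moments of a query probability have not been classified before.

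The closest earlier result is the dichotomy of \citet{dalvi12}.
From it we take ranking, separators, and inclusion--exclusion with cancellation, and we apply them to several queries at once.
The $k$-th moment is the probability that the query holds in $k$ correlated worlds, so it can be encoded by a larger query.
However, these worlds are exchangeable.
Only special instances of the larger query arise, and its hardness does not by itself transfer to the moment.

On the compilation side, \citet{jha13} showed that \emph{inversion-free} UCQs compile into OBDDs of constant width; the query $Q_V$ is one of their examples.
\citet{bova17} showed that all other UCQs need st-d-DNNFs of exponential size, and \citet{beame14} proved lower bounds for decision-DNNFs.
These bounds concern particular circuit languages.
Together with the first two, Theorem~\ref{thm:compile} characterizes inversion-free queries by the complexity of an inference task: unless $\mathrm{FP}=\#\mathrm{P}$, they are exactly the UCQs with all moments tractable.

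Several steps of our hardness proof have precedents.
Long path gadgets are used by \citet{amarilli22} and by \citet{kenig21}; the latter also derive a nonzero $2\times2$ determinant from the connectivity of a lineage.
Isolating terms of a linear combination of counting functions is in the spirit of \citet{curticapean17}.
The hardness of spin systems of rank at least two, and interpolation by parallel edges, go back to \citet{dyer00} and \citet{bulatov05}.
We need signed vertex weights, so we include a proof; its pinning step is related to that of \citet{cai20}.

\section{Preliminaries}
A \emph{fact} is an expression $R(a_1,\ldots,a_r)$, where $R$ is a relation symbol of arity $r\geq0$ and the $a_i$ are \emph{elements}.
A \emph{database} $D$ is a finite set of facts, and a \emph{world} is a subset $\omega\subseteq D$.
A \emph{conjunctive query} $q$ is a nonempty finite set of atoms over variables and constants.
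We write $\omega\models q$ if there is a \emph{homomorphism} from $q$ to $\omega$, that is, a substitution for the variables that sends every atom into $\omega$.
A \emph{UCQ} $Q$ is a finite, possibly empty, disjunction of conjunctive queries, called its \emph{disjuncts}.

The \emph{lineage} of $Q$ on $D$ is the Boolean function, with one variable per fact, whose models are the worlds satisfying $Q$.
With positive weights $p_t$ and negative weights $1-p_t$, its WMC is the multilinear polynomial
\[
W_Q(D)=\sum_{\omega\subseteq D,\ \omega\models Q}\ \prod_{t\in\omega}p_t\prod_{t\in D\setminus\omega}(1-p_t).
\]
Queries are fixed throughout, and running times are measured in the size of the data.

A d-DNNF is a circuit in negation normal form in which the children of each $\wedge$-node have disjoint variables and the children of each $\vee$-node are mutually exclusive.
It is an \emph{st-d-DNNF} if there is a binary tree on the variables, the \emph{vtree}, such that each $\wedge$-node has two children whose variables lie below the left and right child of some vtree node~\citep{pipatsrisawat08}.
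Every OBDD is an st-d-DNNF, an FBDD, and a decision-DNNF.

A database, or a conjunctive query without constants, is \emph{ranked} if its elements can be linearly ordered so that the arguments of every atom strictly increase.
A UCQ is ranked if its disjuncts are.
The following reduction is due to \citet{dalvi12}; Appendix~\ref{app:ranking} gives a proof.
It lets us assume from now on that all queries are ranked, provided that we prove hardness on ranked databases.

\begin{lemma}\label{lem:ranking}
From UCQs $Q_1,\ldots,Q_n$ one can compute ranked UCQs $Q'_1,\ldots,Q'_n$ with the following property.
Every database $D$ translates in polynomial time into a ranked database $D'$, and every ranked $D'$ into some $D$, by a bijection of facts that identifies the lineages of $Q_i$ and $Q'_i$ for all $i$.
\end{lemma}

A set of atoms is \emph{connected} if the graph joining atoms with a common element is connected.
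A family of queries is \emph{symbol-connected} if the graph joining queries with a common relation symbol is connected.
A UCQ is \emph{minimized} if no disjunct has a homomorphism to a proper subset of itself or to another disjunct.
Deleting atoms and disjuncts brings any UCQ into an equivalent minimized form, which is unique up to renaming~\citep{chandra77,sagiv80}.
Connected disjuncts stay connected in this process.

\begin{definition}
A \emph{block} is a nonempty, ranked, minimized UCQ whose disjuncts are each connected and together symbol-connected.
Equivalent blocks are identified.
For a block $c$, let $G_c(D)=1-W_c(D)$, and let $g_c$ be an indeterminate that stands for this value.
\end{definition}

A \emph{minimal match} of $c$ is an inclusion-minimal set of facts satisfying $c$.
Since $c$ is minimized, every isomorphic copy of one of its disjuncts is a minimal match.
A block that mentions a symbol of arity zero consists of that single atom, and we call it \emph{nullary}.

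\begin{lemma}\label{lem:phi}
For every ranked UCQ $Q$ one can compute an integer polynomial $\Phi_Q$ in the $g_c$ such that substituting $g_c=G_c(D)$ gives $W_Q(D)$ for every $D$.
Its blocks use only symbols of $Q$, and the factors of each monomial have pairwise disjoint sets of symbols.
\end{lemma}
\begin{proof}
Let $q_1,\ldots,q_n$ be the connected components of the disjuncts of $Q$, up to isomorphism.
The indicator of $Q$ is a Boolean function of the indicators of the $\neg q_i$, and hence a multilinear integer polynomial in them.
Each monomial is the indicator of $\neg\bigvee_{i\in I}q_i$ for some $I$.
Minimize this disjunction and split it into symbol-connected parts $c_1,\ldots,c_r$.
These are blocks that depend on disjoint sets of facts, so the monomial has expectation $G_{c_1}(D)\cdots G_{c_r}(D)$.
\end{proof}

\section{Moments of Weighted Model Counting}
We now let the $p_t$ be independent random variables with values in $[0,1]$, and call their distributions \emph{priors}.

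\begin{problem}
Fix UCQs $Q_1,\ldots,Q_n$ and $k\geq1$.
A \emph{statistic of order $k$} is a polynomial with rational coefficients in the joint moments $\E[W_{Q_1}^{e_1}\cdots W_{Q_n}^{e_n}]$ with $e_1+\cdots+e_n\leq k$.
The task is to compute its value from a database $D$ and the rational numbers $m_{t,j}=\E[p_t^j]$ for $t\in D$ and $1\leq j\leq k$.
\end{problem}

The variance and the covariance, which are the queries \textbf{VC} and \textbf{CVC} of \citet{nakamura26}, are statistics of order two.
To classify statistics, we first put them into a normal form.

A \emph{cluster} is a monomial $K=g_{c_1}\cdots g_{c_r}$, with $r\geq1$ and repetitions allowed, whose blocks are symbol-connected.
It is \emph{nullary} if it is a power of a nullary block; otherwise all its symbols have positive arity.
Let
\[
G_K(D)=G_{c_1}(D)\cdots G_{c_r}(D),\qquad Z_K(D)=\E[G_K(D)],
\]
and let $z_K$ be an indeterminate that stands for $Z_K(D)$.
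When we work at order $k$, we consider only clusters in which each symbol occurs in at most $k$ of the factors.
Then $Z_K(D)$ is obtained from $G_K(D)$ by replacing $p_t^j$ with $m_{t,j}$.
It is a polynomial of total degree at most one in each group of variables $m_t=(m_{t,1},\ldots,m_{t,k})$.

Every monomial in the $g_c$ is uniquely a product of clusters with disjoint sets of symbols, which we call \emph{its clusters}.
For a polynomial $\Psi$ in the $g_c$, let $\nf{\Psi}$ be obtained by replacing each monomial with the product of the $z_K$ over its clusters.
Distinct monomials remain distinct.
By independence of the priors, $\nf{\Psi}$ evaluates to the expectation of $\Psi$.
The \emph{normal form} of a statistic is the polynomial $\stat$ in the $z_K$ obtained by substituting $\nf{\Phi_{Q_1}^{e_1}\cdots\Phi_{Q_n}^{e_n}}$ for each joint moment and collecting terms.
We write $\stat(D)$ for its value at $z_K=Z_K(D)$.

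\begin{definition}
Let $K$ be a non-nullary cluster with symbol set $\Sigma$.
A \emph{separator} of $K$ assigns a position $\pi(R)$ to every $R\in\Sigma$ so that, in each disjunct of each block of $K$, all atoms have the same variable at their assigned positions.
If there are several separators, we fix the lexicographically first.
\end{definition}

Separators depend only on the set of blocks in $K$.
Given $\pi$, call position $i$ of $R$ \emph{left}, \emph{middle}, or \emph{right} according as $i<\pi(R)$, $i=\pi(R)$, or $i>\pi(R)$.
For any block $c$, we define a ranked UCQ $c/\pi$ over symbols of smaller arity.
We keep those disjuncts of $c$ that use only symbols in $\Sigma$ and have no variable at positions of two different kinds, and we delete the middle position from every atom.
If $c$ occurs in $K$, all its disjuncts are kept, because they are ranked.
For any cluster $K'=g_{c_1}\cdots g_{c_r}$, let
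\[
K'/\pi=\prod_{i=1}^r(1-\Phi_{c_i/\pi}).
\]
This polynomial is nonzero, since it evaluates to $1$ on the empty database.
By Lemma~\ref{lem:phi}, each symbol still occurs in at most $k$ factors of each monomial.

\begin{definition}\label{def:safe}
A cluster $K$ is \emph{safe} if it is nullary, or if it has a separator $\pi$ and $\nf{K/\pi}$ is safe.
A polynomial in the $z_K$ is \emph{safe} if every cluster occurring in it is safe.
\end{definition}

The recursion lowers the maximum arity, so safety is decidable.
Our main theorem follows from Theorems~\ref{thm:easy} and~\ref{thm:hard} below.

\begin{theorem}\label{thm:dichotomy}
A statistic is computable in polynomial time if its normal form is safe.
Otherwise it is \#P-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{example}
Let $h_0$ and $h_1$ be the first two disjuncts of $Q_V$ in~\eqref{eq:qv}, and write $R$ and $T$ for the blocks $R(x)$ and $T(y)$.
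Since $Q_V\equiv(h_0\vee T)\wedge(h_1\vee R)$, we have
\[
\Phi_{Q_V}=1-g_{h_0}g_T-g_{h_1}g_R+g_Rg_T.
\]
Every cluster here is a single block and is safe, so the mean is tractable.
The square contains the cluster $K=g_{h_0}g_{h_1}g_Rg_T$, and $z_K$ has coefficient $2$ in $\nf{\Phi_{Q_V}^2}-\nf{\Phi_{Q_V}}^2$.
There is no separator, because $h_0$ requires $\pi(S)=1$ and $h_1$ requires $\pi(S)=2$.
Hence $\V[W_{Q_V}]$ is \#P-hard.
\end{example}

\section{Tractability Results}
We begin with the algorithmic half of the dichotomy.

\begin{theorem}\label{thm:easy}
If $\stat$ is safe, then $\stat(D)$ can be computed in polynomial time for every database $D$, using $O(|D|+1)$ arithmetic operations.
\end{theorem}

\subsection{Decomposition Lemma}
Let $K$ have separator $\pi$.
For an element $a$, take the facts of $D$ over the symbols of $K$ that have $a$ in the middle position, and delete that position.
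Call the resulting database $D_a$.
Each fact keeps its prior.

\begin{lemma}\label{lem:decomp}
$Z_K(D)=\prod_{a:\,D_a\neq\emptyset}\nf{K/\pi}(D_a)$.
\end{lemma}
\begin{proof}
Let $c$ be a block of $K$.
A homomorphism from a disjunct of $c$ sends all atoms to facts with the same middle element.
Hence $\omega\models c$ if and only if $\omega_a\models c/\pi$ for some $a$.
The $D_a$ come from disjoint sets of facts, so $G_c(D)=\prod_a(1-W_{c/\pi}(D_a))$.
Multiply over the factors of $K$, apply Lemma~\ref{lem:phi}, and take expectations separately for each $a$.
\end{proof}

\subsection{Procedure and Complexity}
\begin{proof}[Proof of Theorem~\ref{thm:easy}]
It suffices to compute $Z_K(D)$ for a safe cluster $K$.
If $K$ is the $e$-th power of a nullary block with atom $t$, the value is $\E[(1-p_t)^e]$, or $1$ if $t\notin D$.
It is read off from the input.
Otherwise we apply Lemma~\ref{lem:decomp} and recurse on the constantly many clusters of $\nf{K/\pi}$, all of which are safe.
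The depth is at most the maximum arity, and $\sum_a|D_a|\leq|D|$.
By induction the number of operations is linear.
They form a constant number of layers of sums and products, so all numbers have polynomial length.
\end{proof}

\section{Intractability Results}
We now show that every statistic on which this procedure fails is hard.
A \emph{finite prior} is one given by a finite list of rational values with rational masses.

\begin{theorem}\label{thm:hard}
If a rational polynomial $\stat$ in the $z_K$ is not safe, then computing $\stat(D)$ is \#P-hard, even on ranked databases with finite priors.
At order at most two, it is also \#P-hard when every prior is a beta distribution with rational parameters.
\end{theorem}

Unless stated otherwise, databases in this section are ranked and priors are finite.
A \emph{grid prior} has support exactly $\{0,1/k,\ldots,1\}$ and rational masses.
By the Vandermonde determinant, the moment vectors of grid priors are dense in a nonempty open subset of $\mathbb{R}^k$.
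So every nonzero polynomial in the $m_{t,j}$ is nonzero for some choice of grid priors.

\subsection{Factorization Lemmas}
Let $K$ be a cluster.
Consider the facts of $D$ that lie in a minimal match of some block of $K$, and join two of them if they lie in a common such match.
The connected components of this graph are the \emph{$K$-components} of $D$.

\begin{lemma}\label{lem:factor}
We have $G_K(D)=\prod_\Lambda G_K(\Lambda)$ and $Z_K(D)=\prod_\Lambda Z_K(\Lambda)$, where $\Lambda$ ranges over the $K$-components.
Each $\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] For no partition of $\Lambda$ into nonempty sets $\Lambda_1,\Lambda_2$ is $G_K(\Lambda)$ the product of a polynomial in $(p_t)_{t\in\Lambda_1}$ and a polynomial in $(p_t)_{t\in\Lambda_2}$.
\item[(b)] The polynomial $Z_K(\Lambda)$ is irreducible, has constant term $1$, and involves $m_t$ for every $t\in\Lambda$.
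\end{enumerate}
\end{lemma}
\begin{proof}
A world falsifies a block exactly when it contains no minimal match, and each minimal match lies in one component.
This gives the two products.

Suppose that $G_K(\Lambda)$ splits as in (a).
By unique factorization, so does its divisor $G=G_c(\Lambda)$ for every block $c$ of $K$.
Since $\Lambda$ is a component, we can choose $c$ with a minimal match $\omega$ that meets both parts.
Evaluating $G$ at indicator vectors gives $G(\omega)G(\emptyset)=G(\omega\cap\Lambda_1)G(\omega\cap\Lambda_2)$.
The left side is $0$ and the right side is $1$, a contradiction.

For (b), the substitution $m_{t,j}=p_t^j$ turns $Z_K(\Lambda)$ into $G_K(\Lambda)$.
The latter is $1$ at the zero vector and $0$ at the all-ones vector.
So it is nonconstant, and by (a) it involves every $p_t$.
Thus $Z_K(\Lambda)$ has degree exactly one in each group $m_t$, and in any factorization each group occurs in exactly one factor.
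A nontrivial factorization would therefore contradict (a).
\end{proof}

We build large components from chains.
A \emph{$K$-chain} is a sequence $t_0,q_1,t_1,\ldots,q_N,t_N$ such that
\begin{itemize}
\item each $q_j$ is an isomorphic copy of a disjunct of a block of $K$ and contains the facts $t_{j-1}$ and $t_j$;
\item the elements of $q_j$ outside $t_{j-1}$ do not occur earlier in the sequence.
\end{itemize}
Ranked atoms have no repeated arguments, so a chain ending in an $R$-fact can be extended through any $R$-atom of any disjunct.
Gluing two ranked databases along a fact gives a ranked database, since two linear orders that agree on their common elements have a common extension.
Hence the union of a chain is ranked.
Each $q_j$ is a minimal match, so this union lies in a single $K$-component of any database that contains it.

\begin{lemma}\label{lem:distinct}
Distinct monomials in the $z_K$ take different values on some database.
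\end{lemma}
\begin{proof}
Suppose not.
Then there are a nonempty finite set $\mathcal K$ of clusters and integers $e_K\neq0$ such that, for every ranked $D$,
\begin{equation}
\prod_{K\in\mathcal K}Z_K(D)^{e_K}=1 \label{eq:relation}
\end{equation}
as a rational function of the moments.
Choose a symbol $R$ that occurs in $\mathcal K$ and an $R$-fact $t$ with distinct elements.
For every $K\in\mathcal K$ that mentions $R$, choose a $K$-chain from $t$ that contains, for each block $c$ of $K$, a consecutive stretch using all disjuncts of $c$ and no others.
Such a chain exists because $K$ and its blocks are symbol-connected.
Let $D$ be obtained by gluing these chains along $t$, and let $\Lambda_K$ be the $K$-component of $t$ in $D$.

By Lemma~\ref{lem:factor}, $Z_K(\Lambda_K)$ is the only irreducible factor of $Z_K(D)$ that involves $m_t$, and it has multiplicity one.
Clusters that do not mention $R$ have no such factor.
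So \eqref{eq:relation} forces $Z_K(\Lambda_K)=Z_{K'}(\Lambda_{K'})$ for some $K\neq K'$.
Comparing variables gives $\Lambda_K=\Lambda_{K'}$.
Call this set $\Lambda$; it contains the chains of both clusters.
Substituting $m_{t,j}=p_t^j$ for all facts gives $\prod_cG_c(\Lambda)^{d_c}=1$, where $d_c$ is the exponent of $g_c$ in $K$ minus its exponent in $K'$.

Implication partially orders the blocks.
Among those with $d_c\neq0$, choose a block $c$ that implies no other.
Its stretch lies in a single $g_c$-component $\Lambda'$ of $\Lambda$.
By Lemma~\ref{lem:factor} for the cluster $g_c$, the polynomial $G_c(\Lambda')$ is an irreducible factor of $G_c(\Lambda)$.
It must therefore divide $G_{c'}(\Lambda)$ for some $c'\neq c$ with $d_{c'}\neq0$.
Now $G_c(\Lambda')$ vanishes at the indicator vector of every disjunct copy in the stretch, and so $G_{c'}(\Lambda)$ does too.
Thus every disjunct of $c$, viewed as a database, satisfies $c'$.
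This means that $c$ implies $c'$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:isolate}
If the monomial $\Pi$ has a nonzero coefficient in $\stat$, then computing $\Pi(D)$ reduces to computing $\stat(D)$.
\end{lemma}
\begin{proof}
Let $D\oplus D'$ be the union of element-disjoint copies of $D$ and $D'$.
A nullary fact that occurs in both, with independent parameters $p$ and $p'$, receives the parameter $1-(1-p)(1-p')$.
Disjuncts of blocks are connected, so $G_c(D\oplus D')=G_c(D)G_c(D')$ for every block $c$.
Hence the monomials $\Pi_1,\ldots,\Pi_n$ of $\stat=\sum_is_i\Pi_i$ are multiplicative under $\oplus$, and they equal $1$ on the empty database.

By Lemma~\ref{lem:distinct} they are distinct characters of a monoid, so by Dedekind's lemma they are linearly independent.
Fix databases $D_1,\ldots,D_n$ for which the matrix $(\Pi_i(D_j))$ is nonsingular.
Given $D$, the $n$ equations $\stat(D\oplus D_j)=\sum_is_i\Pi_i(D_j)\Pi_i(D)$ determine every $\Pi_i(D)$.
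\end{proof}

\subsection{Clusters without a Separator}
The absence of a separator is used only in the following lemma.

\begin{lemma}\label{lem:chain}
Let $K$ be a non-nullary cluster without a separator, and let $\nu\geq1$.
There is a $K$-chain, with union $\Gamma$, such that no connected subset of $\Gamma$ with at most $\nu$ elements contains both an element of $t_0$ and an element of $t_N$.
\end{lemma}
\begin{proof}
Call position $i$ of a symbol $R$ of $K$ \emph{persistent} if, in every $K$-chain starting at an $R$-fact $t_0$, the last fact contains the $i$-th element of $t_0$.
Suppose that a variable of a disjunct occupies a persistent position in one atom.
Chains of length one show that it occurs in every atom of the disjunct.
Concatenating chains shows that all these positions are persistent.
So all atoms of a disjunct have the same set of variables at persistent positions.

If some symbol of $K$ had a persistent position, then all would, by symbol-connectedness.
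In each disjunct, the least variable of the above set in the ranking order would occupy the first persistent position of every atom.
These positions would form a separator.
Hence no position is persistent.

We can therefore extend any chain so that a chosen element of its last fact is dropped, and a dropped element never returns.
By dropping elements one at a time, we obtain a chain in which $\nu+1$ of the facts $t_j$ are pairwise element-disjoint.
For each $j$, the parts of the chain before and after $t_j$ share only elements of $t_j$.
A connected set that meets both ends thus contains an element of every $t_j$, and so it has more than $\nu$ elements.
\end{proof}

A \emph{spin system} consists of finite sets $I,J$ of states, a matrix $M\in\mathbb{Q}^{I\times J}$, and weights $a\in\mathbb{Q}^I$ and $b\in\mathbb{Q}^J$.
Its \emph{partition function} on a bipartite multigraph $H=(U,V,E)$ is
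\begin{equation}
\sum_{\sigma}\ \prod_{u\in U}a_{\sigma(u)}\prod_{v\in V}b_{\sigma(v)}\prod_{uv\in E}M(\sigma(u),\sigma(v)),
\label{eq:spin}
\end{equation}
where $\sigma$ maps $U$ to $I$ and $V$ to $J$.
The next lemma is proved in Appendix~\ref{app:spin}.

\begin{lemma}\label{lem:spin}
Suppose that $M$ has positive entries, distinct rows, distinct columns, and rank at least two, and that all entries of $a$ and $b$ are nonzero.
Then computing \eqref{eq:spin} is \#P-hard.
\end{lemma}

\begin{lemma}\label{lem:gadget}
Let $\Pi$ be a monomial with a factor $z_K$, where $K$ is not nullary and has no separator.
Then computing $\Pi(D)$ is \#P-hard.
\end{lemma}
\begin{proof}
List the blocks of all cluster factors of $\Pi$, with multiplicity, as $c_1,\ldots,c_r$.
For each cluster factor, draw a separate parameter vector from the priors.
Given this vector, draw an independent world $\omega_i$ for each of its blocks $c_i$.
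Then
\[
\Pi(D)=\Pr[\,\omega_i\not\models c_i\text{ for all }i\,],
\]
and the membership vectors $(\mathbf 1[t\in\omega_i])_{i\leq r}$ of different facts $t$ are independent.

\smallskip\noindent\emph{The database.}
Let $\nu$ bound the number of variables in every disjunct of every $c_i$, and take $\Gamma$ from Lemma~\ref{lem:chain}.
Let $X$ and $Y$ be the sets of elements of $t_0$ and $t_N$.
No fact of $\Gamma$ meets both.
Partition $\Gamma$ into the set $\Gamma_X$ of facts with all elements in $X$, the analogous set $\Gamma_Y$, and the rest $\Gamma_0$.
Every fact in $\Gamma_0$ has an element outside $X\cup Y$.

Given $H=(U,V,E)$, take a copy of $X$ and $\Gamma_X$ for each $u\in U$, and a copy of $Y$ and $\Gamma_Y$ for each $v\in V$.
For each edge $uv$, add a copy of $\Gamma_0$ that uses the copies of $X$ and $Y$ at $u$ and $v$, and new elements otherwise.
The resulting database $D_H$ has a homomorphism onto $\Gamma$, so it is ranked.
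Each fact inherits its prior from $\Gamma$.
There we give $t_0$ and $t_N$ point priors at $s$ and $s'$, and all other facts grid priors; we choose them below.

The \emph{star} of $u\in U$ is the union of the following \emph{parts}: the copy of $\Gamma_X$ at $u$ and, for each edge at $u$, the copies of those facts of $\Gamma_0$ that avoid $Y$.
Different parts share only elements in the copy of $X$, and stars of different vertices of $U$ share no elements.
Stars of vertices in $V$ are defined symmetrically.
A homomorphic image of a disjunct of $c_i$ in $D_H$ is connected and has at most $\nu$ elements.
Its projection to $\Gamma$ therefore avoids $Y$ or avoids $X$, so it lies in one star.
Consequently, $\omega_i$ falsifies $c_i$ if and only if its restriction to every star does.

\smallskip\noindent\emph{The spin system.}
Consider the star of $u\in U$, and identify its copy of $X$ with $X$.
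Let $\mathcal T$ be the finite set of triples $(i,\kappa,\eta)$, where $\kappa$ is a nonempty subset of a disjunct of $c_i$ and $\eta$ is a partial map from the variables of $\kappa$ to $X$.
The \emph{type} of a part is the set of triples for which $\eta$ extends to a homomorphism from $\kappa$ to the facts of $\omega_i$ in that part.

A disjunct $q$ of $c_i$ maps to the restriction of $\omega_i$ to the star exactly when the following holds.
There are a partial map $\eta$ from its variables to $X$ and a partition of $q$ into sets $\kappa$, sharing only variables in the domain of $\eta$, such that each $(i,\kappa,\eta|_\kappa)$ belongs to the type of some part.
Indeed, given a homomorphism, we let $\eta$ record the variables sent into $X$ and group the atoms by the part that receives them.
Conversely, the homomorphisms of the sets $\kappa$ agree on shared variables and can be combined.

Thus the indicator that all the $c_i$ fail on the star has the form $f(\tau_0\cup\cdots\cup\tau_d)$, where the $\tau_j$ are the types of the parts and $f$ does not depend on $H$.
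M\"obius inversion gives integers $\lambda_A$, for $A\subseteq\mathcal T$, with $f(\tau)=\sum_{A\supseteq\tau}\lambda_A$.
Hence
\[
f(\tau_0\cup\cdots\cup\tau_d)=\sum_{A\subseteq\mathcal T}\lambda_A\prod_{j=0}^d\mathbf 1[\tau_j\subseteq A].
\]
Expand in the same way at the vertices of $V$, multiply over all vertices, and take expectations.
The copies of $\Gamma_X$, $\Gamma_Y$, and $\Gamma_0$ are disjoint sets of facts and so are independent.
Therefore $\Pi(D_H)$ equals \eqref{eq:spin} for the following system.
The weight $a_A$ is $\lambda_A$ times the probability that the type of $\Gamma_X$ is contained in $A$, and $b_B$ is defined symmetrically.
The entry $M(A,B)$ is the probability that the two parts supplied by one copy of $\Gamma_0$ have types contained in $A$ and $B$, respectively.

Here $a_A$ is a polynomial in $s$, $b_B$ is a polynomial in $s'$, and $M$ depends on neither.
All entries of $M$ are positive, because with positive probability every world misses the copy of $\Gamma_0$, and then both types are empty.

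\smallskip\noindent\emph{The rank.}
If $H$ is a single edge, then $D_H=\Gamma$.
Write $\Pi(\Gamma)=F(s,s',m)$, where $m$ lists the moments of the facts other than $t_0$ and $t_N$.
We claim that the polynomial
\[
\Delta=F(s,s',m)F(0,0,m)-F(s,0,m)F(0,s',m)
\]
is nonzero.
All four factors have constant term $1$.
If $\Delta=0$, every irreducible factor of $F$ divides $F(s,0,m)$ or $F(0,s',m)$, and so misses $s'$ or $s$.
The divisor $Z_K(\Gamma)$ of $F$ then has the form $Z_1(s,m)Z_2(s',m)$, and each group $m_t$ occurs in at most one of $Z_1$ and $Z_2$.
Substituting $m_{t,j}=p_t^j$ splits $G_K(\Gamma)$ with $t_0$ and $t_N$ on different sides.
This contradicts Lemma~\ref{lem:factor}(a), since $\Gamma$ is a single $K$-component.

Fix grid priors for which $\Delta$ is a nonzero polynomial in $s,s'$.
Then $F=\sum_{A,B}a_A(s)M(A,B)b_B(s')$ is not a polynomial in $s$ times a polynomial in $s'$.
Now repeatedly merge states with equal rows or equal columns, adding their weights, and delete states whose weight is the zero polynomial.
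These steps preserve \eqref{eq:spin} for every $H$.
The final matrix has distinct rows and distinct columns.
Its rank is at least two, since otherwise $F$ would be such a product.
Choose rational $s,s'\in(0,1)$ at which no remaining weight vanishes.
By Lemma~\ref{lem:spin}, the map $H\mapsto\Pi(D_H)$ is \#P-hard.
\end{proof}

\subsection{Proof of Hardness}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use induction on the maximum arity in $\stat$; at arity zero every polynomial is safe.
By Lemma~\ref{lem:isolate}, it suffices to treat a monomial $\Pi=z_{K_1}\cdots z_{K_n}$ of $\stat$ in which $K_1$ is not safe.
If $K_1$ has no separator, Lemma~\ref{lem:gadget} applies.
Otherwise let $\pi$ be its separator, let $\Sigma$ be its symbol set, and put
\[
\stat'=\prod_{j=1}^n\nf{K_j/\pi}.
\]
The first factor involves an unsafe cluster and no factor is zero, so $\stat'$ is not safe.
Its maximum arity is smaller, so it is \#P-hard by induction.

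We reduce $\stat'$ to $\Pi$.
Let $D'$ be a ranked database over the symbols of $\Sigma$ with their middle positions deleted.
Take a new element $o$ and two copies $e^-,e^+$ of each element $e$ of $D'$.
Form $D$ by replacing each fact $R(e_1,\ldots,e_\ell)$ with
\[
R(e_1^-,\ldots,e_{\pi(R)-1}^-,\,o,\,e_{\pi(R)}^+,\ldots,e_\ell^+),
\]
keeping its prior.
The database $D$ is ranked: list the elements $e^-$ first, then $o$, then the elements $e^+$.

Left, middle, and right positions of $D$ hold disjoint sets of elements.
So for any block $c$, only disjuncts kept in $c/\pi$ can map to $D$.
For these disjuncts, homomorphisms to a world of $D$ correspond to homomorphisms of the reduced disjunct to the corresponding world of $D'$, by removing or restoring $o$ and the signs.
Hence $G_c(D)=1-W_{c/\pi}(D')$ for every block $c$, and $\Pi(D)=\stat'(D')$.
This completes the induction.

For the last claim, mix every prior with the uniform distribution on $[0,1]$, giving the latter rational weight $\lambda\in(0,1]$.
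The new moments satisfy $m_1^2<m_2<m_1$.
They are the first two moments of $\mathrm{Beta}(\theta m_1,\theta(1-m_1))$ with $\theta=(m_1-m_2)/(m_2-m_1^2)$.
The value $\stat(D)$ is a polynomial in $\lambda$ of degree $O(|D|)$, so interpolation from beta instances recovers its value at $\lambda=0$.
\end{proof}

\section{Application for Knowledge Compilation}
We now use the dichotomy to compare tractable moments with compilability.
The first result says that structured compilation captures exactly the queries with all moments tractable.

\begin{theorem}\label{thm:compile}
Let $Q$ be a UCQ.
If its lineages can be compiled in polynomial time into st-d-DNNFs with their vtrees, then $\E[W_Q^k]$ is computable in polynomial time for every fixed $k$.
Otherwise there is a $k_0$ such that computing $\E[W_Q^k]$ is \#P-hard for every $k\geq k_0$.
\end{theorem}

The second says that no finite number of moments suffices for this characterization.

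\begin{theorem}\label{thm:hierarchy}
For every $k\geq1$ there are UCQs $Q_k$ and $Q_k^*$ with the following properties.
\begin{enumerate}
\item[(a)] The $j$-th moment of $W_{Q_k}$ is computable in polynomial time for $j\leq k$ and is \#P-hard for $j>k$.
The lineages of $Q_k$ have FBDDs of linear size.
\item[(b)] The first $k$ moments of $W_{Q_k^*}$ are computable in polynomial time.
The lineages of $Q_k^*$ have neither st-d-DNNFs nor decision-DNNFs of polynomial size.
\end{enumerate}
\end{theorem}

\subsection{All Moments and Structured Compilation}
Call a finite set $C$ of blocks \emph{orderly} if each symbol-connected component $C'$ of $C$ is nullary, or has a separator $\pi$ for which $C'/\pi$ is orderly.
Here $\pi$ is the fixed separator, and $C'/\pi$ is the set of blocks occurring in the polynomials $\Phi_{c/\pi}$ for $c\in C'$.
The empty set is orderly.
This condition asks all blocks to be compatible at once, whereas safety asks this only of blocks that meet in a monomial.

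\begin{lemma}\label{lem:obdd}
If $C$ is orderly, then from any $D$ one can compute in polynomial time an order of its facts and, in this order, OBDDs of constant width for the lineages of all $c\in C$.
\end{lemma}
\begin{proof}
We use OBDDs that test every variable on every path.
In a common order, any Boolean combination of $n$ such OBDDs of width $w$ has width at most $w^n$.
By Lemma~\ref{lem:phi} at $0/1$ weights, the lineage of any ranked UCQ $Q$ is a Boolean combination of the lineages of the blocks in $\Phi_Q$.

We use induction on the maximum arity.
Different components of $C$ read disjoint facts, so we order them one after another and put unused facts last.
Nullary components are trivial.
For a component $C'$ with separator $\pi$, list the sets $D_a$ consecutively, each in the order that induction gives for $C'/\pi$.
For $c\in C'$, the lineage of $c/\pi$ on each $D_a$ has constant width.
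The lineage of $c$ is the disjunction of these lineages over $a$.
To compute it, we run their OBDDs in sequence, with one extra state recording that one of them has accepted.
\end{proof}

To show that high powers bring all blocks together, we must rule out cancellation.

\begin{lemma}\label{lem:power}
Let $\Psi$ be a rational polynomial that involves each of $g_1,\ldots,g_n$, and let $L\geq1$.
Every nonzero multiple of $\Psi^{nL}$ has a monomial divisible by $(g_1\cdots g_n)^L$.
\end{lemma}
\begin{proof}
For $j\geq1$, a nonzero multiple of $\Psi^{jL}$ has degree at least $L$ in $g_j$.
Its $L$-th derivative in $g_j$ is therefore a nonzero multiple of $\Psi^{(j-1)L}$.
Applying this for $j=n,\ldots,1$ shows that the operator $\partial_1^L\cdots\partial_n^L$ does not annihilate the given polynomial.
\end{proof}

\begin{lemma}\label{lem:disorder}
If $C$ is not orderly, there is an $L\geq1$ such that every monomial $\prod_{c\in C}g_c^{e_c}$ with all $e_c\geq L$ has an unsafe cluster.
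\end{lemma}
\begin{proof}
We use induction on the maximum arity.
Let $C'$ be a component that violates the definition, and let $K=\prod_{c\in C'}g_c^{e_c}$ be the corresponding cluster.
If it has no separator, take $L=1$.
Otherwise $C'/\pi$ is not orderly.
Let $L'$ be its bound, and put $L=|C'/\pi|\,L'$.
The polynomial $\Psi=\prod_{c\in C'}(1-\Phi_{c/\pi})$ involves every block of $C'/\pi$, and $K/\pi$ is a nonzero multiple of $\Psi^L$ in the same variables.
By Lemma~\ref{lem:power}, $K/\pi$ has a monomial in which all these variables have exponent at least $L'$.
That monomial has an unsafe cluster, so $K$ is not safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
The first claim is the direct extension to $k$ factors of the algorithm of \citet{nakamura26}.
First propagate the constants in the circuit.
For a vtree node $v$, let $\mathcal L_v$ consist of $1$ and the WMCs of all circuit nodes whose variables lie below $v$.
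Suppose that $v$ has children $v^l$ and $v^r$.
By determinism and structured decomposability, a bottom-up pass writes each member of $\mathcal L_v$ as a linear combination of products $ff'$ with $f\in\mathcal L_{v^l}$ and $f'\in\mathcal L_{v^r}$.
The two sides have independent weights.
So the expectations of all $k$-fold products from $\mathcal L_v$ can be computed in polynomial time from those at $v^l$ and $v^r$.
At the leaves they are given by the input moments.

For the second claim, let $C$ be the set of blocks in $\Phi_Q$.
If $C$ were orderly, Lemma~\ref{lem:obdd} would compile the lineages of $Q$ into OBDDs, and hence st-d-DNNFs, in polynomial time.
So $C$ is not orderly.
Take $L$ from Lemma~\ref{lem:disorder} and put $k_0=|C|L$.
For $k\geq k_0$, Lemma~\ref{lem:power} gives a monomial of $\Phi_Q^k$ in which every block of $C$ has exponent at least $L$.
Hence $\nf{\Phi_Q^k}$ is not safe, and Theorem~\ref{thm:hard} applies.
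\end{proof}

\subsection{The Hierarchy of Moments}
For $m\geq1$, consider the standard queries
\[
h_0=R(x)\wedge S_1(x,y),\quad h_i=S_i(x,y)\wedge S_{i+1}(x,y)\ \ (0<i<m),\quad h_m=S_m(x,y)\wedge T(y).
\]

\begin{lemma}\label{lem:h}
A cluster whose disjuncts are among $h_0,\ldots,h_m$ is safe if and only if it misses some $h_i$.
\end{lemma}
\begin{proof}
If all are present, a separator would satisfy $1=\pi(S_1)=\cdots=\pi(S_m)=2$.
Otherwise, by symbol-connectedness, the indices present form an interval that misses $m$ or $0$.
Then the first positions or the last positions form a separator.
What remains has arity at most one.
Every such cluster is safe, because a connected query with unary atoms has a single variable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
(a) Take $m=k$ and nullary atoms $A_0,\ldots,A_k$, and let
\[
Q_k=\bigvee_i(A_i\wedge h_i)\ \vee\ \bigvee_{i<l}(A_i\wedge A_l).
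\]
An FBDD tests all the $A_i$ and, if exactly one is true, continues with a constant-width OBDD for the corresponding $h_i$.
The same case distinction gives
\[
\Phi_{Q_k}=1-\prod_lg_{A_l}-\sum_{i=0}^kv_i\,g_{h_i},\qquad v_i=(1-g_{A_i})\prod_{l\neq i}g_{A_l}.
\]
For $j\leq k$, every monomial of $\Phi_{Q_k}^j$ misses some $h_i$.
For $j>k$, the coefficient of $g_{h_0}^{j-k}g_{h_1}\cdots g_{h_k}$, as a polynomial in the $g_{A_l}$, is a nonzero multiple of $v_0^{j-k}v_1\cdots v_k$.
Lemma~\ref{lem:h} and Theorem~\ref{thm:dichotomy} give both claims.

(b) We use the monotone address function~\citep{wegener85}.
It has $2r$ address bits and one data bit for each set of $r$ address bits.
It is true if more than $r$ address bits are true, or if exactly $r$ are true and their data bit is true.
It is monotone and depends on all its $m+1=2r+\binom{2r}{r}$ inputs.
It has a decision tree of depth $2r+1$, so its multilinear polynomial has degree at most $2r+1$.

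Choose $r$ with $k(2r+1)\leq m$, and let $Q_k^*$ be the UCQ obtained by substituting $h_0,\ldots,h_m$ for the inputs.
For $j\leq k$, every monomial of $\Phi_{Q_k^*}^j$ involves at most $m$ of the $h_i$.
By Lemma~\ref{lem:h} and Theorem~\ref{thm:easy}, the first $k$ moments are tractable.

\citet[Theorem~3.4]{beame14} proved that every Boolean combination of $h_0,\ldots,h_m$ that depends on all of them needs decision-DNNFs of size $2^{\Omega(\sqrt n)}$ on the complete database with $n$ elements.
This applies to $Q_k^*$.
In particular, $Q_k^*$ has no OBDDs of polynomial size.
A UCQ with polynomial-size st-d-DNNFs is inversion-free~\citep[Theorem~5]{bova17} and so has polynomial-size OBDDs~\citep{jha13}.
Hence $Q_k^*$ has no st-d-DNNFs of polynomial size either.
\end{proof}

Table~\ref{tb:summary} collects the resulting separations.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
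 & \multicolumn{3}{c}{Computing} & \multicolumn{2}{c}{Compiling into}\\
Query & Mean & Variance & All moments & st-d-DNNF & FBDD\\
\midrule
Inversion-free & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
$Q_2$ & \checkmark & \checkmark & $\circ$ & $\circ$ & \checkmark\\
$Q_2^*$ & \checkmark & \checkmark & $\circ$ & $\circ$ & $\circ$\\
$Q_1$ & \checkmark & $\circ$ & $\circ$ & $\circ$ & \checkmark\\
\bottomrule
\end{tabular}
\caption{Moments and compilation. Tasks marked \checkmark\ take polynomial time. Tasks marked $\circ$ do not, assuming $\mathrm{FP}\neq\#\mathrm{P}$.}
\label{tb:summary}
\end{table}

\section{Conclusion}
We classified the exact computation of the variance, the covariance, and all higher moments of WMC for unions of conjunctive queries.
Requiring the first $k$ moments to be tractable gives a decreasing sequence of query classes, which is strict unless $\mathrm{FP}=\#\mathrm{P}$.
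It starts with the queries that admit ordinary inference, and its intersection consists of the queries that compile into st-d-DNNFs.
Our results do not cover the variance of a conditional probability, which is not a polynomial in the joint moments.
It also remains open whether every UCQ with a tractable mean admits a relative approximation of its variance in polynomial time.

\appendix
\section{Ranking}\label{app:ranking}
\begin{proof}[Proof of Lemma~\ref{lem:ranking}]
Rename the elements that are not constants of the queries as positive integers, distinct from those constants.
Consider a fact with symbol $R$ whose distinct integer arguments are $b_1<\cdots<b_j$.
Its \emph{pattern} $\rho$ is its argument list with each $b_i$ replaced by $i$.
Translate the fact into $R_\rho(b_1,\ldots,b_j)$, where $R_\rho$ is a new symbol.
There are finitely many patterns, and the translation is a bijection onto the facts over the new symbols with increasing arguments.
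After renaming, every ranked database over the new symbols consists of such facts.

Let $q$ be a disjunct of $Q_i$ with $\nu$ variables.
For every map from its variables to the constants and $\{1,\ldots,\nu\}$, translate the image of $q$ and regard the integers as variables again.
Let $Q'_i$ be the union of all these ranked queries.

Suppose that $q$ has a homomorphism to a world $\omega$.
Numbering the integers in its image in increasing order gives a disjunct of $Q'_i$ that maps to the translated world $\omega'$.
Conversely, suppose that a disjunct of $Q'_i$ maps to $\omega'$.
Composing this homomorphism with the map that defined the disjunct gives a homomorphism from the original $q$ to $\omega$, because translated symbols record the patterns.
\end{proof}

\section{Spin Systems with Signed Vertex Weights}\label{app:spin}
\begin{proof}[Proof of Lemma~\ref{lem:spin}]
We reduce from counting the independent sets of a bipartite graph, which is \#P-complete~\citep{provan83}.
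Write $w(\sigma)$ for the product of the vertex weights in \eqref{eq:spin}.

\smallskip\noindent\emph{Step 1: Interpolation.}
Partition the edges of a bipartite multigraph into a constant number of classes $E_1,\ldots,E_d$.
Let $\xi_j(\sigma)$ be the product of the entries $M(\sigma(u),\sigma(v))$ over $uv\in E_j$.
It lies in the set $\Xi_j$ of all products of $|E_j|$ entries of $M$, which is an explicit set of polynomially many positive rationals.
Replacing each edge of $E_j$ with $n_j$ parallel edges gives the partition function
\[
\sum_{\xi\in\Xi_1\times\cdots\times\Xi_d}\Bigl(\sum_{\sigma:\,\xi(\sigma)=\xi}w(\sigma)\Bigr)\prod_{j=1}^d\xi_j^{n_j}.
\]
For $1\leq n_j\leq|\Xi_j|$, these values form a linear system whose matrix is a Kronecker product of nonsingular Vandermonde matrices.
Solving it gives all the inner sums.
So an oracle for \eqref{eq:spin} lets us compute
\begin{equation}
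\sum_\sigma w(\sigma)\,\varphi(\xi(\sigma)) \label{eq:test}
\end{equation}
for any rational-valued function $\varphi$ computable in polynomial time.

\smallskip\noindent\emph{Step 2: Pinning.}
We show that in \eqref{eq:test} we may use reference vertices $u_A$ for $A\in I$ and $v_B$ for $B\in J$, of weight one, whose states are fixed to $A$ and $B$.
Add these vertices and all edges $u_Av_B$, each edge in its own class.
Keep only those $\sigma$ with $M(\sigma(u_A),\sigma(v_B))=M(A,B)$ for all $A,B$.
Since $M$ has distinct rows and distinct columns, the maps $\theta(A)=\sigma(u_A)$ and $\theta'(B)=\sigma(v_B)$ are injective.
So they are permutations that together preserve $M$.

They need not preserve the vertex weights, and we enforce this next.
Fix $A$, add a vertex $u$ joined to every $v_B$ by an edge in its own class, and require $M(\sigma(u),\sigma(v_B))=M(A,B)$ for all $B$.
This forces $\sigma(u)=\theta(A)$, so it multiplies the summand by $a_{\theta(A)}$.
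We obtain a factor $b_{\theta'(B)}$ in the same way.
By repeating this and taking linear combinations, we can multiply the summand by any fixed polynomial in the numbers $a_{\theta(A)}$ and $b_{\theta'(B)}$.
The vector of these numbers takes finitely many values.
Choose a polynomial that is $1$ when this vector equals $(a,b)$ and $0$ at its other values.

Only automorphisms $(\theta,\theta')$ of the whole system $(M,a,b)$ now contribute.
Each contributes as much as the identity, because applying its inverse to all states preserves $w(\sigma)$ and $\xi(\sigma)$.
Dividing by the number of automorphisms and by $\prod_Aa_A\prod_Bb_B\neq0$ gives the pinned sum.
We have added only constantly many vertices and classes.

\smallskip\noindent\emph{Step 3: Choosing the states.}
Let $\ell(A,B)=\log M(A,B)$.
Let $\mathcal P$ and $\mathcal P'$ be the convex hulls of the rows and of the columns of $\ell$.
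A linear function that is nonconstant on a polytope is nonconstant on some one-dimensional face, because the graph of a polytope is connected.

Since $M$ has rank at least two, some difference of two coordinates is nonconstant on $\mathcal P$.
Choose a one-dimensional face on which it is nonconstant, and let its endpoints be the rows $A_0$ and $A_1$.
Then $\ell(A_1,B)-\ell(A_0,B)$ is a nonconstant linear function of the column $B$.
So $\mathcal P'$ has a one-dimensional face, with endpoints $B_0$ and $B_1$, such that
\[
\gamma=\ell(A_1,B_1)-\ell(A_1,B_0)-\ell(A_0,B_1)+\ell(A_0,B_0)\neq0.
\]
Let $I'\subseteq I$ and $J'\subseteq J$ be the states on these two faces.
For $A\in I'$, write $\ell(A,\cdot)=(1-x_A)\ell(A_0,\cdot)+x_A\ell(A_1,\cdot)$, and define $y_B$ for $B\in J'$ likewise.
The $x_A$ are distinct numbers in $[0,1]$, and so are the $y_B$.
For $A\in I'$ and $B\in J'$ we have
\begin{equation}
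\ell(A,B)-\ell(A,B_0)-\ell(A_0,B)+\ell(A_0,B_0)=\gamma\,x_Ay_B. \label{eq:bilinear}
\end{equation}

\smallskip\noindent\emph{Step 4: Counting independent sets.}
Let $H=(U,V,E)$ be a bipartite graph with $U$ and $V$ nonempty, and add the reference vertices.
For each $B\in J$, add a class of edges joining every $u\in U$ to $v_B$.
Its product is $\xi_B=\prod_{u\in U}M(\sigma(u),B)$.
These products determine the average of the rows $\ell(\sigma(u),\cdot)$.
An average of points of a polytope lies on a face if and only if all the points do.
So we can require $\sigma(U)\subseteq I'$ in \eqref{eq:test}.
The test is exact: we compare $(\xi_B)_B$ with the polynomially many rational vectors that arise from multisets of $|U|$ states in $I'$.
Symmetrically, we require $\sigma(V)\subseteq J'$.

Let $E$ be one further class.
Add two more classes, containing for each $uv\in E$ a new edge $uv_{B_0}$ and a new edge $u_{A_0}v$, respectively.
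With these three classes we can require
\[
\prod_{uv\in E}\frac{M(\sigma(u),\sigma(v))\,M(A_0,B_0)}{M(\sigma(u),B_0)\,M(A_0,\sigma(v))}=1.
\]
By \eqref{eq:bilinear}, this says that $\sum_{uv\in E}x_{\sigma(u)}y_{\sigma(v)}=0$.
All terms are nonnegative, so it holds exactly when the vertices with states other than $A_0$ and $B_0$ form an independent set.

Fix $B^*$ with $\beta=M(A_1,B^*)/M(A_0,B^*)\neq1$.
For an integer $j\geq0$, multiply the summand by $(\xi_{B^*}/M(A_0,B^*)^{|U|})^j$, and do the same on the other side with an integer $j'\geq0$.
After division by $a_{A_0}^{|U|}b_{B_0}^{|V|}$, the sum \eqref{eq:test} becomes
\begin{equation}
\sum_{O\text{ independent in }H}\alpha(j)^{|O\cap U|}\,\alpha'(j')^{|O\cap V|},
\qquad
\alpha(j)=\sum_{A\in I'\setminus\{A_0\}}\frac{a_A}{a_{A_0}}\,(\beta^{x_A})^j,
\label{eq:indep}
\end{equation}
where $\alpha'$ is defined symmetrically.

The bases $\beta^{x_A}=M(A,B^*)/M(A_0,B^*)$ are distinct positive rationals other than $1$, and their coefficients are nonzero.
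For any constant $\zeta$, the function $\alpha(j)-\zeta$ is thus a nontrivial real exponential sum with at most $|I|$ terms.
By Rolle's theorem it has fewer than $|I|$ real zeros.
Hence the integers $0\leq j\leq|I|(|U|+1)$ give at least $|U|+1$ distinct values of $\alpha$.
In the same way we obtain $|V|+1$ distinct values of $\alpha'$.
Interpolation on this grid recovers \eqref{eq:indep} as a polynomial in $\alpha$ and $\alpha'$.
Its value at $(1,1)$ is the number of independent sets of $H$.
\end{proof}

\end{document}
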